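# The Price of Linear Coefficient Rules in Event-Triggered Parameterized Control of Single-Input Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered parameterized control with a control Lyapunov function, $q$ coefficients are chosen at each event to keep a quadratic function $V$ under an exponential envelope for $M$ steps. The known feasibility certificate takes the coefficients to be linear in the state, and so does emulation. We study what this restriction costs for discrete-time single-input linear plants with $V$ fixed. If $q<M$ coefficients suffice at every state, then a linear rule in a suitable basis needs at most $M-\lfloor M/(q+1)\rfloor$, and for some plants no fewer. If the linear rule may exceed the envelope by a fixed factor $\Gamma>1$, the worst case over all horizons and plant orders is finite. For large $q$ it lies between $\exp(c_\Gamma q^{1/3})$ and $\exp(C_\Gamma q^{2/5}\log^4 q)$. In closed loop, there are plants of order $M+2$ on which $O(\log^3M)$ optimized coefficients guarantee inter-event times of at least $M$, for a large enough ultimate bound, while every linear rule needs at least $M/2$.

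## I. INTRODUCTION

Event-triggered parameterized control (ETPC) saves communication by describing the input between two events with a few coefficients in a fixed basis. The first designs found the coefficients by emulating a feedback law [2], [3]. Rajan, Parmeshwar and Tallapragada [1] instead optimize them under control Lyapunov function (CLF) constraints over $M$ steps, and obtain inter-event times of at least $M$. They certify feasibility by a linear matrix inequality (LMI), which asks for coefficients that are linear in the state. Emulation of a linear feedback also gives linear coefficients, whereas the constrained optimizer is in general nonlinear. In this paper, we ask how much more the optimizer can guarantee than the LMI certifies, and hence than any linear design achieves.

### A. Literature Review

Linear dependence of the transmitted signal on the sampled state is common to generalized sampled-data holds [4], linear model-based event-triggered control [5] and event-triggered dead-beat control [6]. In [1], the LMI is shown to be sufficient, and the advantage over emulation is shown by simulation. Restricting inputs to a low-dimensional subspace is also studied in model predictive control [7]–[9]. We know of no earlier bounds on the extra dimension that linearity costs under CLF constraints.

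Gaps between linear and nonlinear rules are known elsewhere. Petersen [10] found one in quadratic stabilization of uncertain systems, and Bertsimas and Goyal [11] quantified one in two-stage robust optimization. The closest result is the width theorem of Kashin [12] and Garnaev and Gluskin [13]. It implies that the Euclidean unit ball of $\mathbb R^M$ is within $1/2$, in the maximum norm, of a subspace of dimension $O(\log M)$. A linear method needs rank at least $3M/4$ for the same accuracy. One of our constructions uses this theorem. Our upper bound shows that, once overshoot is allowed, time-invariant plants cannot reproduce its full exponential gap.

Two standard ideas also enter the proofs: one-step contractive extension, as in [14], and volume growth, as in bounds on the eluder dimension [15].

### B. Contributions

All results concern single-input plants and compare designs that use the same $V$.

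- We find the exact worst-case number of coefficients that a linear rule needs when the optimizer needs $q<M$. It is $M-\lfloor M/(q+1)\rfloor$. Thus one optimized coefficient can do the work of $\lceil M/2\rceil$ linear ones.
- For polynomials of degree $p$, the non-strict form of the LMI in [1] is necessary and sufficient when $M\le p+2$. This range is sharp. For any larger $M$ and a small enough decay factor, there is a plant that is feasible up to $M$, although the LMI fails at horizon $p+3$ in every basis of $p+1$ functions.
- If linear rules may overshoot by a fixed factor $\Gamma>1$, their worst case is bounded independently of the horizon and the plant order. It grows as a stretched exponential in $q$, with exponent between $1/3$ and $2/5$.
- Under the triggering rule of [1], with disturbances and a large enough ultimate bound, we exhibit plants on which an inter-event time $M$ costs $O(\log^3M)$ optimized coefficients but at least $M/2$ linear ones.

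### C. Notation

We write $[a,b]_{\mathbb Z}=[a,b]\cap\mathbb Z$. The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. Row $\tau$ of a matrix $K$ is $K_\tau$. Sums of sets are Minkowski sums, a maximum over the empty set is $0$, and $\log$ is the natural logarithm.

## II. PROBLEM SETUP

This section recalls the controller of [1] and defines the quantity to be bounded.

### System Dynamics and Control Law

The plant is
$$x(t+1)=Ax(t)+Bu(t)+d(t),\qquad \|d(t)\|\le D,$$
with $x\in\mathbb R^n$, $u\in\mathbb R$ and $B\ne0$. Fix $V(x)=x^\top Px$ with $P\succ0$. A basis $\Phi$ consists of $q$ scalar functions, collected in $\phi(\tau)\in\mathbb R^q$. In the notation of [1], $q=p+1$. Between events, $u(t_k+\tau)=\phi(\tau)^\top a(k)$.

Given $\beta\in(0,1)$, $\sigma>0$ and $\epsilon=D/\sigma$, the events are $t_0=0$ and
$$t_{k+1}=\min\big\{t>t_k:\ \bar V(t+1|t_k)>\max\{\epsilon^2,\beta^{t-t_k+1}V(x(t_k))\}\big\}.\tag{1}$$
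Here $\bar V(t+1|t_k)=V(\xi)+\lambda_{\max}(P)(D^2+2D\|\xi\|)$, with $\xi=Ax(t)+B\phi(t-t_k)^\top a(k)$. This bounds $V(x(t+1))$ if the current coefficients are kept.

A controller *guarantees inter-event time $M$* if, for all initial states and disturbances, $t_{k+1}-t_k\ge M$ and
$$V(x(t_k+\tau))\le\max\{\epsilon^2,\beta^\tau V(x(t_k))\},\qquad \forall\tau\in[1,t_{k+1}-t_k]_{\mathbb Z}.\tag{2}$$
Condition (2) gives global uniform ultimate boundedness, with bound $\epsilon^2$ on $V$.

A *plan* $\mathbf u=(u_1,\dots,u_M)$ at a state $x$ has the nominal trajectory $\hat x_0=x$, $\hat x_\tau=A\hat x_{\tau-1}+Bu_\tau$. For $\alpha\in(0,1)$ and $\Gamma\ge1$, let
$$\mathcal U_\Gamma(x)=\{\mathbf u:\ V(\hat x_\tau)\le\Gamma\alpha^\tau V(x),\ \forall\tau\in[1,M]_{\mathbb Z}\}.$$
Put $\varphi_\tau=\phi(\tau-1)$. The plans that $\Phi$ can express form the subspace
$$\mathcal H=\{(\varphi_1^\top a,\dots,\varphi_M^\top a):a\in\mathbb R^q\}.$$

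We call $\Phi$ *feasible for $(\alpha,M)$* if $\mathcal H\cap\mathcal U_1(x)\neq\emptyset$ for every $x$. This is feasibility, at every state, of the optimization problem in [1].

A *linear rule with overshoot $\Gamma$* is a matrix $K\in\mathbb R^{M\times n}$ such that $Kx\in\mathcal U_\Gamma(x)$ for all $x$. Let $r_\Gamma(\alpha,M)$ be the least rank of such a rule. It is the least number of coefficients of a design $a=Cx$, over all bases.

Write $\hat x_\tau=A^\tau x+G_\tau a$, with $G_0=0$. After a Schur complement, the LMI of [1] reads
$$(A^\tau+G_\tau C)^\top P(A^\tau+G_\tau C)\preceq\alpha^\tau P,\qquad\forall\tau\in[1,M]_{\mathbb Z}.\tag{3}$$
We omit $\tau=0$, where the two sides are equal. We also use the non-strict form, which implies the strict form of [1] for every larger $\alpha$. Thus (3) is solvable exactly when some linear rule with overshoot $1$ has its range in $\mathcal H$.

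**Remark 1.** The definitions of feasibility and $r_\Gamma$ make sense for every $\alpha>0$. For $\rho>0$, replacing $(A,\alpha,u_\tau,\varphi_\tau)$ by $(\rho A,\rho^2\alpha,\rho^\tau u_\tau,\rho^\tau\varphi_\tau)$ multiplies $\hat x_\tau$ by $\rho^\tau$. This preserves feasibility and $r_\Gamma$. So we may take $\alpha=1$ whenever the basis is not prescribed. •

### Objective

Let $R_\Gamma(q,M)$ be the largest value of $r_\Gamma(\alpha,M)$ over all single-input triples $(A,B,P)$, of any order, that have a feasible basis of at most $q$ functions. By Remark 1, it does not depend on $\alpha$. We aim to bound $R_\Gamma$ from both sides and to translate the bounds into inter-event times.

## III. DESIGN OF LINEAR COEFFICIENT RULES

In this section, we turn a feasible basis into a linear rule of low rank.

### A. Rules Without Overshoot

We start with an extension property.

**Lemma 2.** *Suppose that some basis is feasible for $(\alpha,1)$, and let $\Gamma\geq1$. Let $E\subseteq\mathbb R^n$ be a subspace, and let $K^0:E\to\mathbb R^M$ be linear with $K^0x\in\mathcal U_\Gamma(x)$ for all $x\in E$. Then $K^0$ extends to a linear rule with overshoot $\Gamma$.*

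*Proof.* Put $b=(B^\top PB)^{1/2}$, $K_*=-b^{-2}B^\top PA$ and $A_*=A+BK_*$. Since $B^\top PA_*=0$,
$$V(A\xi+Bu)=V(A_*\xi)+b^2(u-K_*\xi)^2.\tag{4}$$
One-step feasibility therefore gives $V(A_*\xi)\le\alpha V(\xi)$.

We build the rows of $K$ in order. Suppose the first $\tau-1$ rows agree with $K^0$ on $E$ and give $\hat x_{\tau-1}=Xx$, where $V(Xx)\le\Gamma\alpha^{\tau-1}V(x)$ for all $x$. For $\tau=1$ this holds with $X=I$. The quadratic form
$$S(x)=\Gamma\alpha^\tau V(x)-V(A_*Xx)$$
is nonnegative, so $\sqrt S$ is a seminorm.

By (4), the functional $\ell(x)=(K^0x)_\tau-K_*Xx$ satisfies $b|\ell|\le\sqrt S$ on $E$. The Hahn–Banach theorem extends it to $\mathbb R^n$ with the same bound. Set $K_\tau x=K_*Xx+\ell(x)$. Then (4) gives $V(\hat x_\tau)\le\Gamma\alpha^\tau V(x)$ for all $x$. ∎

**Proposition 3.** *(Exactness of the LMI on short horizons). Let a basis of $q$ functions be feasible for $(\alpha,M)$.*

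- *If $\dim\mathcal H\ge M-1$, then (3) is solvable in the same basis. For polynomials of degree $p$, this covers all $M\le p+2$.*
- *In all cases, $r_1(\alpha,M)\le M-\lfloor M/(q+1)\rfloor$.*

*Proof.* We first show that, for any $w\perp\mathcal H$, some linear rule with overshoot $1$ satisfies $w^\top K=0$.

The set $\mathcal K$ of linear rules with overshoot $1$ is closed and convex. It is bounded because $Bu_\tau=\hat x_\tau-A\hat x_{\tau-1}$, and nonempty by Lemma 2 with $E=\{0\}$. If $0\notin\{K^\top w:K\in\mathcal K\}$, strict separation gives $x\ne0$ with $w^\top Kx>0$ for all $K\in\mathcal K$. Choose $\mathbf u\in\mathcal H\cap\mathcal U_1(x)$. Lemma 2, applied on the line through $x$, gives $K\in\mathcal K$ with $Kx=\mathbf u$. Then $w^\top Kx=0$, a contradiction.

The first statement follows by writing $\mathcal H=w^\perp$, with $w=0$ allowed.

For the second, suppose first that $M\geq q+1$. At horizon $q+1$ there is a nonzero $w\perp\mathcal H$, so there is a rule for $q+1$ steps of rank at most $q$. Apply it successively to $\hat x_0,\hat x_{q+1},\dots$, a total of $\lfloor M/(q+1)\rfloor$ times. In the remaining steps, and throughout if $M\le q$, use $u_\tau=K_*\hat x_{\tau-1}$. The decay bounds multiply, and each complete block has rank at most one less than its length. ∎

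### B. Rules With Overshoot

We now fix $\Gamma>1$ and a feasible basis of $q$ functions. The aim is a subspace of small codimension on which the zero input is admissible.

By Remark 1 and a change of coordinates, take $\alpha=1$ and $P=I$. After redundant basis functions are dropped,
$$|a|:=\max_{\tau\in[1,M]_{\mathbb Z}}\|G_\tau a\|$$
is a norm. Dropping functions is harmless because our bound increases with $q$. If none remains, then $K=0$ is a linear rule.

Set $\eta=\min\{1,\sqrt\Gamma-1\}$ and $\nu=\lceil\exp(q^{2/5})\rceil$. Let $m$ be the least positive integer such that
$$\nu^m>(1+16m^2/\eta)^q,\tag{5}$$
and put $\delta=\eta/(16m)$. Taking logarithms shows that $m=O(q^{3/5}\log 2q)$. Implied constants in this subsection depend only on $\Gamma$.

The next lemma controls the forced response at any time through a few sample times that are no later.

**Lemma 4.** *There are $m'\le m$ nonempty sets $\mathcal T_1,\dots,\mathcal T_{m'}\subseteq[1,M]_{\mathbb Z}$, with $|\mathcal T_b|\le\nu$ and $\max\mathcal T_b\le\min\mathcal T_{b+1}$, such that for all $a$ and all $\tau\in[1,M]_{\mathbb Z}$,*
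$$\|G_\tau a\|\le2\delta|a|+2\sum_{b=1}^{m'}\ \max_{s\in\mathcal T_b,\ s\le\tau}\|G_sa\|.\tag{6}$$

*Proof.* Let $\mathcal D\subset\mathbb R^q$ be the convex hull of all $G_\tau^\top v$ with $\tau\in[1,M]_{\mathbb Z}$ and $\|v\|\le1$. It is a symmetric convex body with support function $|a|$.

Start with $\Omega=\delta\mathcal D$ and an empty batch $\Psi$. Scan $\tau=1,\dots,M$. At time $\tau$, as long as some $G_\tau^\top v$ with $\|v\|\le1$ lies outside $\Psi+2\Omega$, add it to $\Psi$ with time stamp $\tau$. Whenever $|\Psi|$ reaches $\nu$, close the batch, replace $\Omega$ by $\Omega+\operatorname{conv}(\Psi\cup-\Psi)$, and continue with a new empty batch.

Just before a batch closes, the $\nu$ sets $\psi+\Omega$, $\psi\in\Psi$, are disjoint. They all lie in the updated $\Omega$, so each closing multiplies the volume of $\Omega$ by at least $\nu$. After $b$ closings, $\Omega\subseteq(\delta+b)\mathcal D$, and hence $\nu^b\le(1+b/\delta)^q$. By (5), the $m$th closing never occurs. The scan thus ends with at most $m$ batches. Let $\mathcal T_b$ be the set of stamps in batch $b$.

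When the scan leaves time $\tau$, every $G_\tau^\top v$ with $\|v\|\le1$ lies in $\Psi+2\Omega$. A vector $\psi$ with stamp $s$ satisfies $|\psi^\top a|\le\|G_sa\|$. Taking inner products with $a$ and maximizing over $v$ gives (6). ∎

Put $I=\lfloor\log_2m\rfloor$ and $\kappa=\eta/(4(I+2))$. We show next that, on a subspace, an overshoot of the free response must be preceded by a dip.

**Lemma 5.** *There are a subspace $E_0$ of codimension at most $q(m\nu+1)^2$ and sets $\mathcal S_0,\dots,\mathcal S_I\subseteq[1,M]_{\mathbb Z}$, with $|\mathcal S_0|\le m\nu$ and $|\mathcal S_i|\le m2^{-i}$ for $i\ge1$, such that the following hold for all $x\in E_0$ and $\tau\in[0,M]_{\mathbb Z}$.*

- *$\|A^\tau x\|\le5m\|x\|$.*
- *If $\|A^\tau x\|>(1+\eta)\|x\|$, then there are a level $i$ and a time $s\in\mathcal S_i$, $s\le\tau$, with $\|A^sx\|^2\le(1-\kappa^24^{-i})\|x\|^2$.*

*Proof.* Let $\mathcal T=\bigcup_b\mathcal T_b$, $c_b=\max\mathcal T_b$ and $c_0=0$. Define $\mathcal S_0=\mathcal T$ and, for $i\geq1$, $\mathcal S_i=\{c_b:1\le b\le m',\ 2^i\mid b\}$. Let
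$$E_0=\{x:\ G_{s'-s}^\top A^{s'}x=0\ \text{ for all }s\le s'\text{ in }\mathcal T\cup\{0\}\}.$$
The bounds on the sizes and on the codimension follow from these definitions.

Fix a unit vector $x\in E_0$ and put $\Delta_s=1-\|A^sx\|^2$. Let $s\le s'$ lie in $\mathcal T\cup\{0\}$, and let $a'$ be a feasible coefficient vector at the state $A^sx$. The constraint at step $s'-s$ and the orthogonality defining $E_0$ give
$$\|A^{s'}x\|^2+\|G_{s'-s}a'\|^2\le\|A^sx\|^2.$$
So $\Delta_s$ is nondecreasing on $\mathcal T\cup\{0\}$. The case $s=0$ also shows that a feasible $a$ at $x$ satisfies $\|G_{s'}a\|^2\le\Delta_{s'}\le1$ for all $s'\in\mathcal T$.

Now (6) gives $|a|\le2\delta|a|+2m$, so $|a|\le4m$. Therefore $\|A^\tau x\|\le1+\|G_\tau a\|\le5m$, which is the first statement.

If $\|A^\tau x\|>1+\eta$, then $\|G_\tau a\|>\eta$, while $2\delta|a|\le\eta/2$. So the sum in (6) exceeds $\eta/4$. Let $s^*$ be the last sample time not exceeding $\tau$, and let $b^*$ be the last batch with a stamp not exceeding $\tau$. Then
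$$\sqrt{\Delta_{s^*}}+\sum_{b=1}^{b^*-1}\sqrt{\Delta_{c_b}}>\eta/4.$$

Let $b_i=2^i\lfloor(b^*-1)/2^i\rfloor$, so that $b_0=b^*-1$ and $b_{I+1}=0$. The interval $(b_{i+1},b_i]$ contains at most $2^i$ integers. By monotonicity of $\Delta$,
$$\sqrt{\Delta_{s^*}}+\sum_{i=0}^I2^i\sqrt{\Delta_{c_{b_i}}}>\eta/4.$$
One of these $I+2$ terms exceeds $\kappa$. Terms with $b_i=0$ vanish. For the others, $s^*\in\mathcal S_0$ and $c_{b_i}\in\mathcal S_i$. This proves the second statement. ∎

Time invariance lets us restart the argument at each dip.

**Theorem 6.** *(Horizon-independent upper bound). For each $\Gamma>1$ there is a constant $C_\Gamma$ such that, for all $q,M\ge1$,*
$$R_\Gamma(q,M)\le\exp\big(C_\Gamma\,q^{2/5}\log^4(2q)\big).$$

*Proof.* Put $n_i=\lceil2\kappa^{-2}4^i\log(5m)\rceil$. Let $\Sigma$ be the set of all sums that use, for each $i$, at most $n_i$ elements of $\mathcal S_i$, with repetition allowed. Define
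$$E=\{x:A^jx\in E_0\ \text{ for all }j\in\Sigma\}.$$

We claim that $\|A^\tau x\|\le(1+\eta)\|x\|$ for all $x\in E$ and $\tau\le M$. Suppose this fails for some $x$ and $\tau$, and start from $j=0$. Whenever $j\in\Sigma$, $j\le\tau$ and $\|A^jx\|\le\|x\|$, the second statement of Lemma 5 applies to the state $A^jx$ at step $\tau-j$. It yields a level $i$ and a time $s\le\tau-j$. Replace $j$ by $j+s$. This multiplies $\|A^jx\|^2$ by at most $\exp(-\kappa^24^{-i})$.

Stop when some level $i$ has first been used $n_i$ times. Then $j$ still belongs to $\Sigma$, and $\|A^jx\|\le\|x\|/(5m)$. The first statement of Lemma 5 gives $\|A^\tau x\|\le\|x\|$, a contradiction. The claim follows.

By Lemma 2, the zero map on $E$ extends to a linear rule with overshoot $\Gamma$. Its rank is at most
$$\operatorname{codim}E\le q(m\nu+1)^2|\Sigma|.$$

It remains to count $\Sigma$. A sum can be specified either by listing its terms or by giving their multiplicities. Hence
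$$\log|\Sigma|\le\sum_{i=0}^I\min\big\{n_i\log(|\mathcal S_i|+1),\ |\mathcal S_i|\log(n_i+1)\big\}.$$
With $L=\log(2q)$, we have $n_i=O(4^iL^3)$ and $\log(n_i+1)=O(L)$. The levels contribute as follows.

- Level $0$ contributes $O(q^{2/5}L^3)$, by the first expression.
- A level $i\ge1$ with $2^i\le q^{1/5}$ contributes $O(4^iL^4)$, by the first expression. These add up to $O(q^{2/5}L^4)$.
- A level with $2^i>q^{1/5}$ contributes $O(2^{-i}q^{3/5}L^2)$, by the second expression. These add up to $O(q^{2/5}L^2)$.

Finally, $\log(q(m\nu+1)^2)=O(q^{2/5})$. ∎

## IV. ANALYSIS OF WORST-CASE PLANTS

We now prove the lower bounds. The first matches Proposition 3 exactly.

**Theorem 7.** *(Exact price of linearity). Let $M>q\geq1$, and suppose that any $q$ of the vectors $\varphi_1,\dots,\varphi_M$ are linearly independent. For every sufficiently small $\alpha>0$, there are a single-input plant and $P\succ0$ for which $\Phi$ is feasible for $(\alpha,M)$ and*
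$$r_1(\alpha,M')=M'-\lfloor M'/(q+1)\rfloor,\qquad\forall M'\in[1,M]_{\mathbb Z}.$$
*Consequently, $R_1(q,M)=M-\lfloor M/(q+1)\rfloor$.*

*Proof.* We first build the plant. For each set $J\subseteq[1,M]_{\mathbb Z}$ with $q+1$ elements, take a shift register with cells $z_{J,i}\in\mathbb R^q$, $i\in[1-M,M-1]_{\mathbb Z}$. Let $z$ collect all the cells. Define the nilpotent shift $(Tz)_{J,i}=z_{J,i+1}$, where $z_{J,M}=0$.

For $s\in J$, define the readout $g_{J,s}(z)=\varphi_s^\top z_{J,1-s}$. Then
$$g_{J,s}(T^{\tau-1}z)=\varphi_s^\top z_{J,\tau-s},\qquad\forall\tau\in[1,M]_{\mathbb Z}.\tag{7}$$
Let $f$ be the average of all the readouts, and set
$$Q(z)=\sum_{J}\sum_{s\in J}\big(g_{J,s}(z)-f(z)\big)^2,\qquad W(z)=\sum_{j\ge0}\alpha^{-j-1}\big(Q(T^jz)+\alpha\|T^jz\|^2\big).$$
The last sum is finite, and $W$ is positive definite. The plant has state $x=(z,y)$, with
$$z^+=Tz,\qquad y^+=u-f(z),\qquad V(x)=W(z)+y^2.$$

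By the definition of $W$,
$$\alpha^\tau W(z)-W(T^\tau z)=\sum_{j=0}^{\tau-1}\alpha^{\tau-1-j}\big(Q(T^jz)+\alpha\|T^jz\|^2\big).$$
So the CLF constraint at step $\tau$ is
$$\big(u_\tau-f(T^{\tau-1}z)\big)^2\le Q(T^{\tau-1}z)+e_{\tau,\alpha}(x),\tag{8}$$
where $0\le e_{\tau,\alpha}(x)\le c\,\alpha\|x\|^2$ and $c$ is independent of $\alpha\in(0,1)$.

Next we prove feasibility. Fix $x$. With $u_\tau=\varphi_\tau^\top a$, each constraint (8) defines a convex set of vectors $a\in\mathbb R^q$. Given $J$, choose $a=z_{J,0}$. For $\tau\in J$, equation (7) gives $u_\tau=g_{J,\tau}(T^{\tau-1}z)$. The left side of (8) is then one of the squares in $Q(T^{\tau-1}z)$, so the constraint holds. Thus any $q+1$ of the $M$ convex sets meet. By Helly's theorem, they all meet.

Now fix $M'\le M$. Suppose that, along a sequence $\alpha\to0$, there are linear rules for horizon $M'$, with overshoot $1$, of rank less than $M'-\lfloor M'/(q+1)\rfloor$. They are uniformly bounded by (8). A limit point $K$ obeys the same rank bound and satisfies
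$$\big(K_\tau x-f(T^{\tau-1}z)\big)^2\le Q(T^{\tau-1}z).$$
The functional inside the square vanishes wherever all the functionals $(g_{J,s}-f)(T^{\tau-1}z)$ vanish, so it is a linear combination of them. Since $f$ is an average, (7) gives
$$K_\tau x=\sum_{J}\sum_{s\in J}\gamma^\tau_{J,s}\,\varphi_s^\top z_{J,\tau-s},\qquad\sum_J\sum_{s\in J}\gamma^\tau_{J,s}=1.\tag{9}$$

Let $\mathcal N=\{v\in\mathbb R^{M'}:v^\top K=0\}$. For $v\in\mathcal N$, the coefficient of the cell $z_{J,i}$ in $v^\top Kx$ is
$$\sum_{s\in J}v_{s+i}\,\gamma^{s+i}_{J,s}\,\varphi_s=0,$$
where terms with $s+i\notin[1,M']_{\mathbb Z}$ are zero. By hypothesis, the linear relations among $\{\varphi_s\}_{s\in J}$ are the multiples of one vector $w^J$, which has no zero entry. Hence there are linear functionals $\mu_{J,i}$ on $\mathcal N$ such that
$$v_{s+i}\,\gamma^{s+i}_{J,s}=\mu_{J,i}(v)\,w^J_s,\qquad\forall s\in J.\tag{10}$$

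Suppose the coordinate $v\mapsto v_\tau$ is not identically zero on $\mathcal N$. By (9), some $\gamma^\tau_{J,s}$ is nonzero. Put $i=\tau-s$. Then (10) shows that $\mu_{J,i}\neq0$. Applying (10) to each $s'\in J$ shows that all $q+1$ indices $s'+i$ lie in $[1,M']_{\mathbb Z}$, and that their coordinates are nonzero multiples of $\mu_{J,i}$.

The nonzero coordinate functionals on $\mathcal N$ therefore fall into proportionality classes of size at least $q+1$. They span the dual of $\mathcal N$, so $\dim\mathcal N\le\lfloor M'/(q+1)\rfloor$. This contradicts the rank bound on $K$.

There are finitely many values of $M'$, so the lower bound holds for all of them once $\alpha$ is small. Proposition 3 gives equality. Polynomials of degree $q-1$ satisfy the hypothesis by the Vandermonde determinant, which yields the formula for $R_1$. ∎

**Remark 8.** For polynomials of degree $p$ and $M\ge p+3$, Theorem 7 gives $r_1(\alpha,p+3)=p+2$. So (3) fails at horizon $p+3$ in every basis of $p+1$ functions. Remark 1 transfers the example to any $\alpha\in(0,1)$, with exponentially weighted polynomials as the basis. •

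The matrix $P$ in Theorem 7 is ill-conditioned. Some fragility is unavoidable, since Theorem 6 bounds the gap as soon as any fixed overshoot is allowed. The next construction survives overshoot. It is a scalar system that tracks a previewed reference.

We use the following form of the theorem in [12], [13]. There is an absolute constant $c_{\mathrm K}$ such that, for all $1\le k\le s$, some subspace $Y\subseteq\mathbb R^s$ of dimension at most $k$ satisfies
$$\min_{y\in Y}\|z-y\|_\infty\le c_{\mathrm K}\sqrt{\frac{\log(es/k)}{k}}\ \|z\|,\qquad\forall z\in\mathbb R^s.\tag{11}$$

**Theorem 9.** *(Lower bound with overshoot). There is an absolute constant $C_0$ with the following property. Let $M\ge2$, $\Lambda\ge1$, $\alpha\in(0,1)$ and $\lambda\in\mathbb R$. There are a stabilizable single-input plant of order $M+2$, with spectrum $\{0,\lambda\}$, and $P\succ0$ such that:*

- *One basis of at most $C_0\Lambda\log^3M$ functions is feasible for $\alpha$ and every horizon.*
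- *$r_\Gamma(\alpha,M')\ge(1-\Gamma/\Lambda)M'$ for all $\Gamma\ge1$ and $M'\le M$.*

*Consequently, for each $\Gamma\geq1$ there is $c_\Gamma>0$ such that $\sup_MR_\Gamma(q,M)\ge\exp(c_\Gamma q^{1/3})$ for all sufficiently large $q$.*

*Proof.* Since $\lambda$ is arbitrary, Remark 1 lets us take $\alpha=1$. Let $\operatorname{len}(j)$ be the number of binary digits of $j$, with $\operatorname{len}(0)=0$. Set
$$l=\operatorname{len}(M),\qquad\theta=\frac1{\Lambda(l+1)},\qquad h_j=\theta\,(1+\operatorname{len}(j)).$$
The weights are nondecreasing, and $\theta\le h_j\le1/\Lambda$ for $0\le j\le M$.

The plant has state $(y,z_0,\dots,z_M)$, with $z_{M+1}=0$ and
$$y^+=\lambda y+u,\qquad z_j^+=z_{j+1},\qquad V=(y-z_0)^2+\sum_{j=0}^Mh_jz_j^2.$$
In terms of the initial register values, for $\tau\in[1,M]_{\mathbb Z}$,
$$V(\hat x_\tau)=(\hat y_\tau-z_\tau)^2+\sum_{j=\tau}^Mh_{j-\tau}z_j^2.\tag{12}$$

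Split $[1,M]_{\mathbb Z}$ into the $l$ blocks on which $\operatorname{len}$ is constant. Let $\tau$ and $j$ lie in the same block $\mathcal B$. If $j<\tau$, then $z_j$ is absent from the sum in (12). If $j\ge\tau$, then $j-\tau$ has fewer digits than $j$, so $h_j-h_{j-\tau}\ge\theta$. No weight increases. The constraint at step $\tau\in\mathcal B$ therefore holds whenever
$$(\hat y_\tau-z_\tau)^2\le\theta\sum_{j\in\mathcal B}z_j^2.\tag{13}$$

By (11), condition (13) can be met throughout $\mathcal B$ with $(\hat y_\tau)_{\tau\in\mathcal B}$ in a fixed subspace of dimension at most $\lceil c_{\mathrm K}^2\theta^{-1}\log(eM)\rceil$. For a block shorter than this, take the whole space.

Do this in every block, put $\hat y_\tau=0$ for $\tau>M$, and apply $u_\tau=\hat y_\tau-\lambda\hat y_{\tau-1}$. Then $\hat x_\tau=0$ for $\tau>M$, so the constraints hold at all times. Counting one more dimension for $\hat y_0=y$, these inputs lie in a fixed space of dimension at most
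$$1+l\,\lceil c_{\mathrm K}^2\Lambda(l+1)\log(eM)\rceil\le C_0\Lambda\log^3M.$$
This proves the first statement.

Now let $K$ be a linear rule with overshoot $\Gamma$ for horizon $M'$. Consider initial states whose only nonzero entries are $\zeta=(z_1,\dots,z_{M'})$. For these, $V(x)\le\|\zeta\|^2/\Lambda$ and $(\hat y_1,\dots,\hat y_{M'})=Z\zeta$, where $\operatorname{rank}Z\le\operatorname{rank}K$.

By (12), each row of $Z-\mathrm{Id}$ has squared norm at most $\Gamma/\Lambda$. Since $Z-\mathrm{Id}$ acts as $-\mathrm{Id}$ on $\ker Z$,
$$M'-\operatorname{rank}K\le\dim\ker Z\le\|Z-\mathrm{Id}\|_F^2\le M'\Gamma/\Lambda.$$
This proves the second statement.

For the last claim, take $\Lambda=2\Gamma$ and $M'=M=\lfloor\exp((q/(2C_0\Gamma))^{1/3})\rfloor$. Then $R_\Gamma(q,M)\geq M/2$ once $q$ is large enough that $M\geq2$. ∎

Finally, we return to the event-triggered loop with disturbances.

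**Theorem 10.** *(Separation in closed loop). For every $M\ge2$, there are an open-loop unstable single-input plant of order $M+2$, a matrix $P\succ0$ and $\alpha\in(0,1)$ such that the following hold under the rule (1).*

- *For a suitable basis of at most $4C_0\log^3M$ functions, every $\beta\in(\alpha,1)$ and all sufficiently small $\sigma$, the CLF-based controller of [1] guarantees inter-event time $M$.*
- *For any basis, any $\beta\in(0,1)$ and any $\sigma>0$, a controller $a(k)=Cx(t_k)$ that guarantees inter-event time $M'\le M$ uses at least $M'/2$ coefficients.*

*Proof.* Apply Theorem 9 with $\Lambda=4$, $\lambda=2$ and $\alpha=2^{-1/M}$.

The first statement follows the reasoning of [1], which we include for completeness. Let $\tau\in[1,M]_{\mathbb Z}$, and suppose the coefficients $a(k)$ have been used for $\tau-1$ steps. The vector $\xi$ in the predictor differs from $\hat x_\tau$ by at most $D\sum_{j=1}^{M-1}\|A^j\|$. Moreover,
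$$\sqrt{\bar V}\le\sqrt{V(\xi)}+D\lambda_{\max}(P)/\sqrt{\lambda_{\min}(P)}.$$
So, for some constant $c=c(A,P,M)$,
$$\sqrt{\bar V(t_k+\tau|t_k)}\le\sqrt{\alpha^\tau V(x(t_k))}+cD\le\Big(\sqrt{\alpha/\beta}+c\sigma\Big)\max\Big\{\epsilon,\sqrt{\beta^\tau V(x(t_k))}\Big\}.$$
If $c\sigma\le1-\sqrt{\alpha/\beta}$, no event occurs before $t_k+M$, and (2) holds for $\tau\le M$. At later steps the rule (1) enforces (2).

For the second statement, take $d=0$ and scale any nonzero $x(0)$ until $\beta^{M'}V(x(0))\ge\epsilon^2$. Then (2) gives
$$V(x(\tau))\le V(x(0))\le2\alpha^\tau V(x(0)),\qquad\forall\tau\in[1,M']_{\mathbb Z}.$$
By linearity, this holds at every initial state. The controller thus defines a linear rule with overshoot $2$, whose rank is at least $M'/2$ by Theorem 9. ∎

## V. NUMERICAL EXAMPLE

The plants of Section IV grow with $M$. Here we show that the LMI can be very conservative with only three states.

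**Example 1:** Let $\Theta$ be the rotation of $\mathbb R^2$ by $2\pi/3$, and consider
$$z^+=0.8\,\Theta z,\qquad y^+=u-0.72\,z_1,\qquad V=\|z\|^2+y^2.$$
Take $\alpha=0.9$ and the zero-order hold $u_\tau=a$. The constraint at step $\tau$ is
$$(a-v_\tau^\top z)^2\le\rho_\tau^2\|z\|^2+0.9^\tau y^2,$$
where $v_\tau^\top=0.9\cdot0.8^{\tau}\,[1\ \ 0]\,\Theta^{\tau-1}$ and $\rho_\tau^2=0.9^\tau-0.64^\tau$.

Let $\mathcal D_\tau$ be the disc with center $v_\tau$ and radius $\rho_\tau$. The worst case is $y=0$, and intervals on a line have a common point when they meet pairwise. So the hold is feasible exactly when the discs meet pairwise. In contrast, (3) is solvable exactly when all the discs share a point.

Every disc with $\tau\ge2$ contains the origin, because $1.81\cdot0.64^\tau\le0.9^\tau$. The first two discs meet, because $\|v_1-v_2\|<1.13<\rho_1+\rho_2$. The distance from the origin to $\mathcal D_1$ is $0.72-\sqrt{0.26}\approx0.2101$.

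The quantity $\rho_\tau-\|v_\tau\|$ equals $0.9^{\tau/2}(\sqrt{1-s^2}-0.9s)$ with $s=(0.8/\sqrt{0.9})^\tau$, so it is log-concave in $\tau$ on $[3,29]$. It exceeds $0.215$ at both endpoints. Hence $\mathcal D_1$ meets $\mathcal D_\tau$ for all $\tau\le29$. It misses $\mathcal D_{30}$, since $\rho_{30}+\|v_{30}\|<0.208$.

On the other hand, take the weights $(w_1,w_2,w_3)=(0.5,0.35,0.15)$. For every $v\in\mathbb R^2$,
$$\sum_{\tau=1}^3w_\tau\big(\|v-v_\tau\|^2-\rho_\tau^2\big)\ge\sum_{\tau=1}^3w_\tau\big(\|v_\tau\|^2-\rho_\tau^2\big)-\Big\|\sum_{\tau=1}^3w_\tau v_\tau\Big\|^2>0.003.$$
So the first three discs have no common point. The LMI certifies only $M=2$, whereas the largest feasible horizon is $M=29$.

## VI. CONCLUSION

For single-input linear plants with a fixed quadratic CLF, we compared the optimized coefficients of [1] with all coefficient rules that are linear in the state. Without overshoot, the worst-case price of linearity is exactly $M-\lfloor M/(q+1)\rfloor$ coefficients in place of $q<M$. With a fixed overshoot $\Gamma>1$, the worst case over all horizons is a stretched exponential in $q$. The CLF approach can therefore guarantee much longer inter-event times than its LMI certifies or a linear design of the same packet size achieves.

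We have not determined the exponent between $1/3$ and $2/5$, or the exact count for several inputs. The results count real coefficients rather than bits, and they concern minimum rather than average inter-event times. The lower bounds do not apply if the linear design may change $V$.
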